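# A Universal Method of Reproducible Scientific Inquiry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osherson, Stob and Weinstein constructed an oracle machine that extends a first-order theory by a true and interesting sentence whenever any scientist can. We strengthen their theorem by bounding the number of *verdicts*, the sentences to which a scientist converges on different presentations of one structure. A single coin-tossing oracle machine is given a bound k and a rational tolerance ε > 0. If some scientist succeeds with at most k verdicts in every model, then the machine succeeds however its coin falls, and in each model it has at most k verdicts with probability at least 1 − ε. The same holds against random scientists that, in each model, succeed almost surely and exceed the bound with probability at most δ < ε. Neither the coin nor the tolerance can be removed: for one recursive problem, a single verdict is attainable, but every finite bound requires an oracle of high Turing degree. We also refute the published claim that every extendable theory is uniformly extendable, and prove that claim for universal-existential theories.

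**Keywords.** Inductive inference, first-order logic, order independence, replicability, Turing degrees

## 1. Introduction

This paper defines a method of inquiry and proves it universal for a demanding kind of success. Two laboratories that study the same world will meet its objects in different orders and name them differently. Both may settle on true and interesting hypotheses and still settle on different ones. We ask that a method succeed and that it leave few such outcomes open, ideally one.

The method follows roughly this advice.

(1) Given a theory T, a bound k and a tolerance ε:

- (a) Look for finitely many tables of rules of the form "if the existential-universal sentence φ holds, announce θ."
- (b) Use only hypotheses θ that have the desired form and do not follow from T and the data.
- (c) Demand a proof, from T and the existential and universal facts, that every table offers some hypothesis, that every hypothesis offered is true, and that at most a fraction ε of the tables offer more than k.
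- (d) Adopt the first such collection, draw one table by lot, and follow it.

The point of departure is Osherson, Stob and Weinstein (1992), henceforth OSW, whose proofs appear in Osherson, Stob and Weinstein (1990). Their Theorem 18 gives one oracle machine that extends every extendable theory. Their Corollaries 21 and 23 add that the limiting hypothesis can always be made to depend on the structure alone. That addition is false, as Example (8) will show. So it becomes a real question whether one method can be as reproducible as each problem allows. Theorem (13) supplies such a method, up to the tolerance ε, and has Theorem 18 of OSW as a special case.

The question does not arise when each structure has just one correct answer, as in truth detection (Osherson, Stob & Weinstein, 1991), the partition problems of Martin and Osherson (1998), or the learning of isomorphism types (Bazhenov, Fokina & San Mauro, 2020). Order independence goes back to Blum and Blum (1975). In statistical learning, agreement through shared random bits is due to Impagliazzo, Lei, Pitassi and Sorrell (2022). Short lists of outcomes, with topological lower bounds on their length, were introduced by Chase, Moran and Yehudayoff (2023) and by Dixon, Pavan, Vander Woude and Vinodchandran (2023). We borrow these ideas, although here there is no sampling distribution and every presentation of the data counts.

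Section 2 sets out the paradigm and Section 3 turns (1) into a machine. Section 4 proves its universality. Section 5 shows that chance is indispensable, and Section 6 concludes.

## 2. A paradigm of reproducible inquiry

### 2.1. Preliminaries

Fix an effectively presented, countable first-order language 𝓛 with identity. All structures are countable, possibly finite. T and **P** denote sets of sentences, and MOD(T) is the class of models of T. Th(𝒮) is the complete theory of 𝒮, and Th∃(𝒮) is its set of existential sentences. A Σ₂ sentence has the form ∃x̄∀ȳA with A quantifier-free. Conjunctions are tacitly put in prenex form.

For complete theories p and q, write p ≼ q if every Σ₂ sentence of p belongs to q. A *1-embedding* is a map between structures that preserves all universal formulas.

**(2) LEMMA:** If Th(𝒮ₙ) ≼ q for all n ∈ ℕ, then some model of q receives a 1-embedding from every 𝒮ₙ.

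*Proof.* Name the elements of the 𝒮ₙ by disjoint sets of new constants, and add to q the universal sentences true in each expanded structure. A finite conjunction of those coming from 𝒮ₙ becomes a Σ₂ sentence of q when its constants are existentially quantified. So the set is finitely satisfiable, and has a countable model. ∎

### 2.2. Data and scientists

A *basic* formula is an atomic formula or its negation. Let g map the variables onto the domain of 𝒮. An *environment for 𝒮 via g* is an infinite sequence listing exactly the basic formulas that g satisfies in 𝒮. Compactness and the surjectivity of g give the following facts (compare OSW, Lemmas 6 and 7).

(3) Let e be an environment for 𝒮 ∈ MOD(T) via g.

- (a) A sentence follows from T ∪ Th∃(𝒮) iff it follows from T and some finite initial segment of e.
- (b) An existential formula is satisfied by g iff it follows from T and some finite initial segment of e.

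A *scientist* is a function Ψ, possibly partial or uncomputable, from finite sequences of basic formulas to sentences. It *converges* on e to θ if its value is θ on all but finitely many initial segments of e.

### 2.3. Success and verdicts

**(4) DEFINITION:** Let T, **P** and 𝒮 ∈ MOD(T) be given.

- (a) θ is *interesting in 𝒮* if θ ∈ **P**, 𝒮 ⊨ θ, and T ∪ Th∃(𝒮) ⊭ θ.
- (b) Ψ *succeeds in 𝒮* if on every environment for 𝒮 it converges to a sentence interesting in 𝒮. If Ψ succeeds in every model of T, then Ψ ***P**-extends* T, and T is ***P**-extendable*.
- (c) θ is a *verdict* of Ψ in 𝒮 if Ψ converges to θ on some environment for 𝒮.
- (d) Ψ *uniformly* **P**-extends T if it **P**-extends T with one verdict in each model.

Clauses (a), (b) and (d) agree with the definitions of OSW. To introduce chance, let r range over {0,1}^ℕ with the fair-coin measure Pr. We write r↾n for the first n bits of r, and Pr(· | w) for probability given that r begins with the string w.

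**(5) DEFINITION:** A *random scientist* is a family (Ψ_r) of scientists such that every set {r : Ψ_r(σ) = θ} is Borel. Let k ∈ {1, 2, …, ω} and δ ≥ 0. The family *(k, δ)-succeeds in 𝒮* if:

- (a) Ψ_r succeeds in 𝒮 for almost all r;
- (b) Ψ_r has at most k verdicts in 𝒮 for all r in some Borel set of probability at least 1 − δ.

For k = ω, clause (b) is vacuous. An ordinary scientist is a random scientist that ignores r. Verdicts are counted over all environments after r is fixed, so the presentation of 𝒮 may depend on the coin.

### 2.4. Locks

We need a version of the locking sequences of Blum and Blum (1975). For their use in the first-order setting, see Martin and Osherson (1998).

**(6) DEFINITION:** Let a assign elements of 𝒮 to the variables of the finite sequence σ. The pair (σ, a) is a *lock* of Ψ for θ in 𝒮 if a satisfies σ, Ψ(σ) = θ, and Ψ(τ) is θ or undefined whenever τ extends σ and is satisfied in 𝒮 by an extension of a.

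**(7) LEMMA:**

- (a) A 1-embedding carries locks for θ to locks for θ.
- (b) If Ψ converges on every environment for 𝒮, then Ψ has a lock in 𝒮, and every sentence for which it has a lock in 𝒮 is a verdict in 𝒮.

*Proof.* For each τ, a universal formula says that no extension of a satisfies τ. This gives (a).

If a satisfies σ, then σ extends to an environment for 𝒮 via an extension of a. On it Ψ is eventually defined and constant. If (σ, a) is a lock for θ, the constant is θ.

Suppose there is no lock. Build an increasing sequence of pairs (σ, a), with a satisfying σ, as follows. At step n, extend the pair so that a covers the nth variable and the nth element of 𝒮, and σ contains the nth atomic formula or its negation. Extend it further until Ψ is defined. Since the result is not a lock, extend it again so that Ψ takes a different value. The union is an environment for 𝒮 on which Ψ diverges, a contradiction. ∎

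### 2.5. Examples

The first example uses the theory of OSW's Example 14. It refutes their Corollary 21 and the uniformity clause of their Corollary 23. Their Theorem 18 is unaffected.

**(8) EXAMPLE:** Let T axiomatize the linear orders with a first or a last point, and let **P** contain "there is a first point" and "there is a last point." Then T is **P**-extendable but not uniformly so.

*Proof.* Every linear order embeds in one with a last point and no first, and in one with a first point and no last. So each of the two sentences is interesting wherever it is true. A scientist succeeds by listing the claims "x is first" and "x is last," for all variables x, and following the earliest one not yet refuted.

Suppose Ψ is uniform. If two models of T satisfy Th(𝒮) ≼ Th(𝒰), then by (2) both 1-embed in one model of T. By (7) they have the same verdict.

Let 𝒜 = [0,1) ∩ ℚ, and let 𝒟 be any infinite order with a first point. Take increasing tuples ā in 𝒜 and d̄ in 𝒟, of equal length, each beginning with the first point. Every finite suborder of 𝒟 containing d̄ embeds in 𝒜 with d̄ sent to ā. So universal formulas true of ā are true of d̄, and Th(𝒜) ≼ Th(𝒟). Symmetrically, the theory of (0,1] ∩ ℚ lies below that of every infinite order with a last point.

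Since [0,1] ∩ ℚ has both endpoints, all infinite models of T have the same verdict θ. Every model of Th∃(𝒜) is infinite, so T ∪ Th∃(𝒜) ⊨ θ. Thus θ is not interesting in 𝒜, a contradiction. ∎

The second example shows that each finite k matters. Given a binary relation R, call an element x *marked* if ∀y¬Rxy.

**(9) EXAMPLE:** Let k ≥ 2. Let T say that k unary predicates, the colours, partition the domain and that some element is marked. Let **P** consist of the k sentences θⱼ: "some marked element has colour j." Then T is **P**-extendable, and there is a model in which every scientist that **P**-extends T has k verdicts.

*Proof.* Any model can be enlarged by a marked element b of any colour, with Rab for every old a. Hence each θⱼ is interesting wherever it is true. A scientist succeeds by reporting the colour of the first variable not yet seen to be unmarked.

Let 𝒰 consist of k R-isolated elements, one of each colour, together with infinitely many disjoint two-element R-cycles of each colour. Obtain 𝒮ⱼ by deleting the isolated elements whose colour is not j. The inclusion of 𝒮ⱼ in 𝒰 is a 1-embedding: in a counterexample to a universal formula, each deleted element can be replaced by a member of its own unused cycle of the same colour. A successful scientist has a lock for θⱼ in 𝒮ⱼ. By (7), every θⱼ is a verdict in 𝒰. ∎

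## 3. A universal method

The machine M has oracles for T and **P** and a tape holding r. It also receives k ∈ {1, 2, …, ω} and a rational ε with 0 ≤ ε < 1. With the other inputs understood, we call the resulting scientist M_r. Two definitions prepare its description.

**(10) DEFINITION:** A *menu* is a finite set Q of pairs (φ, θ), where φ is a Σ₂ sentence and θ ∈ **P**. These θ are its *hypotheses*. Q *offers* θ in 𝒮 if 𝒮 ⊨ φ for some (φ, θ) ∈ Q. It *overflows* in 𝒮 if it offers more than k distinct sentences there.

Both notions depend only on Th(𝒮), so we also apply them to complete theories.

**(11) DEFINITION:** A *plan* consists of an existential sentence α, a universal sentence β, a number n, and menus Q_w for w ∈ {0,1}ⁿ, such that in every model of T ∪ {α, β}:

- (a) every Q_w offers at least one sentence;
- (b) every sentence offered is true;
- (c) Q_w overflows for at most ε2ⁿ strings w.

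The plan *fits* 𝒮 ∈ MOD(T) if 𝒮 ⊨ α ∧ β and no hypothesis of its menus follows from T ∪ Th∃(𝒮).

Conditions (a)–(c) are expressed by one first-order sentence, computable from the menus and k, ε. By the completeness theorem, M can enumerate the plans. It does so in an order that depends on neither r nor the data.

Given data σ of length t, M runs this enumeration for t steps. For each initial segment of σ, it also enumerates for t steps the consequences of T and that segment. Call the formulas so obtained *derived*. A plan is *live* if α has been derived, while neither ¬β nor any of its hypotheses has been derived. The *current plan* is the first live plan enumerated so far.

If there is no current plan, or if it was not current at length t − 1, then M outputs the tth entry in a fixed list of distinct tautologies.

Otherwise M takes the menu Q_{r↾n} of the current plan. In a fixed order it lists the triples (φ, θ, v̄), where (φ, θ) is in the menu, φ is ∃x̄ψ(x̄) with ψ universal, and v̄ is a tuple of variables as long as x̄. It outputs θ from the first triple for which ¬ψ(v̄) has not been derived. If the first t triples contain no such triple, it outputs the tth tautology. Thus M_r is total.

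**(12) LEMMA:** Let e be an environment for 𝒮 ∈ MOD(T). If no plan fits 𝒮, then every M_r diverges on e. Otherwise M_r converges on e to a sentence offered in 𝒮 by the menu Q_{r↾n} of the first plan that fits 𝒮.

*Proof.* By (3), a plan that fits 𝒮 is live from some stage on, and any other plan is live only finitely often. If none fits, no plan stays current, so M_r outputs infinitely many distinct tautologies.

Otherwise the first fitting plan is eventually always current. Let e be for 𝒮 via g. By (3b), ¬ψ(v̄) is eventually derived iff g fails to satisfy ψ(v̄). By (11a) and the surjectivity of g, some triple is never rejected. M_r converges to the hypothesis of the first such triple, whose φ is true in 𝒮. ∎

## 4. Universality of M and its consequences

### 4.1. The theorem and its corollaries

**(13) THEOREM:** Let T, **P**, k and ε be as in Section 3, and let 𝒮 ∈ MOD(T).

- (a) Either every M_r diverges on every environment for 𝒮, or every M_r succeeds in 𝒮. In the second case, one finite set contains the verdicts in 𝒮 of all the M_r, and M (k, ε)-succeeds in 𝒮.
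- (b) The second case holds if, for some δ < ε, some random scientist (k, δ)-succeeds in every model of T that satisfies the same existential sentences as 𝒮.

Part (a) follows at once from (11) and (12). It implies that every M_r is *reliable* in the sense of OSW: in a model of T, it converges only to interesting sentences. Part (b) is proved in Section 4.2.

Taking k = ω, ε = 1/2 and r = 000…, we recover OSW's Theorem 18 with a stronger conclusion.

**(14) COROLLARY:** There is a deterministic oracle machine that is total and reliable for all T and **P**, and that, whenever T is **P**-extendable, **P**-extends T with finitely many verdicts in each model.

For finite k, the theorem gives the following.

**(15) COROLLARY:** Suppose some scientist **P**-extends T with at most k verdicts in each model. Give M this k and any rational ε ∈ (0,1). Then every M_r **P**-extends T, and in each model of T it has at most k verdicts with probability at least 1 − ε.

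For one large class of theories, OSW's uniformity claim is correct and no coin is needed.

**(16) COROLLARY:** If T has ∀∃ axioms and is **P**-extendable, then with k = 1 and ε = 0, every M_r uniformly **P**-extends T.

M uses T and **P** only to enumerate them. In all these results, r.e. indices can therefore replace the two oracles when they exist.

### 4.2. Proofs

Fix 𝒮 and a random scientist (Ψ_r) as in (13b). We must find a plan that fits 𝒮.

Let X be the set of complete theories that contain T and all existential and universal sentences true in 𝒮. It is a nonempty compact metrizable space, with clopen sets [χ] = {q ∈ X : χ ∈ q}. Put

I = {θ ∈ **P** : T ∪ Th∃(𝒮) ⊭ θ}.

Call a menu *sound* if its hypotheses lie in I and, at every q ∈ X, it offers at least one sentence and offers only members of q. We first show that sound menus rarely overflow under any given measure on X. A minimax argument then removes the measure.

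**(17) LEMMA:** Let G ⊆ X be upward closed under ≼, and let K ⊆ X be closed and disjoint from G. Every p ∈ G contains a Σ₂ sentence φ with [φ] ∩ K = ∅.

*Proof.* Each q ∈ K omits some Σ₂ sentence of p. By compactness, finitely many such sentences serve for all of K. Take their conjunction. ∎

**(18) LEMMA:** There are sets of sentences Λ_r(q), Borel in r for each q ∈ X, with these properties.

- (a) For each q, almost surely ∅ ≠ Λ_r(q) ⊆ q ∩ I. Also Pr(|Λ_r(q)| > k) ≤ δ.
- (b) If p ≼ q, then almost surely Λ_r(p) ⊆ Λ_r(q).
- (c) Let 𝓕 be a Borel family of sets of sentences, closed under supersets, and let w be a binary string. Then q ↦ Pr(Λ_r(q) ∈ 𝓕 | w) is measurable for the completion of every Borel probability measure on X.

*Proof.* For a structure 𝒰, let Λ_r(𝒰) be the set of sentences for which Ψ_r has a lock in 𝒰. Code structures with domains that are initial segments of ℕ. All quantifiers in (6) range over countable sets, so Λ_r(𝒰) is jointly Borel in r and 𝒰.

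Fix q. For each θ, choose a sequence of models 𝒰 of q along which Pr(θ ∈ Λ_r(𝒰)) tends to its supremum over all models of q. By (2), these countably many structures all 1-embed in one model 𝒮_q of q. By (7a), 𝒮_q attains all the suprema. Put Λ_r(q) = Λ_r(𝒮_q). Part (a) follows from (7b), since (Ψ_r) (k, δ)-succeeds in 𝒮_q.

Suppose Th(𝒰) ≼ q. By (2), 𝒰 and 𝒮_q both 1-embed in a model 𝒱 of q. Then Λ_r(𝒱) ⊇ Λ_r(𝒰) ∪ Λ_r(q) for every r. The maximality of 𝒮_q forces Λ_r(𝒱) = Λ_r(q) almost surely. Hence Λ_r(𝒰) ⊆ Λ_r(q) almost surely, which gives (b).

It also shows that the function in (c) is the maximum, over models 𝒰 of q, of the Borel function f(𝒰) = Pr(Λ_r(𝒰) ∈ 𝓕 | w). So the set where it is at least c is the intersection of X with the image of {𝒰 : f(𝒰) ≥ c} under the Borel map Th. This set is analytic, and analytic sets are universally measurable (Kechris, 1995, Theorem 21.10). ∎

**(19) LEMMA:** For every Borel probability measure μ on X, some sound menu overflows on a set of μ-measure less than ε.

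*Proof. Step 1: a sound menu.* For p ∈ X, use (18a) to choose θ_p with Pr(θ_p ∈ Λ_r(p)) > 0. By (18a,b), θ_p lies in I and belongs to every q ≽ p in X. Apply (17) to {q : p ≼ q} and [¬θ_p]. This gives a Σ₂ sentence φ_p ∈ p with [φ_p] ⊆ [θ_p]. Finitely many sets [φ_p] cover X, and the corresponding pairs (φ_p, θ_p) form a sound menu. This settles the case k = ω, so assume k finite.

*Step 2: finitely many hypotheses.* For finite Θ ⊆ I, let 𝓕_Θ be the family of sets that have more than k members or are not contained in Θ. Let Θ increase through a sequence with union I. For each q, Pr(Λ_r(q) ∈ 𝓕_Θ) decreases to Pr(|Λ_r(q)| > k), which is at most δ. By bounded convergence we can fix a nonempty Θ with

η := ∫ Pr(Λ_r(q) ∈ 𝓕_Θ) dμ(q) < ε.

*Step 3: removing the coin.* We cannot simply fix r, because the null sets in (18) vary with p and q. Instead we condition on a finite string w. Put m = |Θ| + 1 and define

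G(w, θ) = {q : Pr(θ ∈ Λ_r(q) | w) ≥ 1/m} for θ ∈ Θ,

G(w, ∗) = {q : Pr(Λ_r(q) ⊈ Θ | w) ≥ 1/m}.

By (18), these m sets are measurable and upward closed, they cover X, and G(w, θ) ⊆ [θ]. Let B_w consist of the q that lie in G(w, ∗) or in more than k of the sets G(w, θ).

Fix q. By the Lebesgue density theorem, the probability of a Borel event given r↾n tends almost surely to its indicator at r. Apply this to the m events above. For almost every r and all sufficiently large n,

q ∈ B_{r↾n} iff Λ_r(q) ∈ 𝓕_Θ.

Bounded convergence, first in r and then in q, shows that the average of μ(B_w) over w ∈ {0,1}ⁿ tends to η. Fix w with μ(B_w) < ε.

*Step 4: passing to sentences.* For j ∈ Θ ∪ {∗}, choose a compact set K_j disjoint from G(w, j). Let B be defined like B_w, with X ∖ K_j in place of G(w, j). By inner regularity, the K_j can be chosen so that μ(B) < ε. We may also assume [¬θ] ⊆ K_θ for θ ∈ Θ, since adding this set preserves disjointness and can only shrink B.

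Use (17) to assign a pair to each p ∈ X.

- If p ∈ G(w, θ) for some θ ∈ Θ, choose a Σ₂ sentence φ ∈ p with [φ] ∩ K_θ = ∅, and assign (φ, θ).
- Otherwise p ∈ G(w, ∗). Choose a Σ₂ sentence φ ∈ p with [φ] ∩ K_∗ = ∅, and assign (φ ∧ φ_p, θ_p).

By compactness, finitely many of these pairs form a sound menu. Suppose q ∉ B. Then q ∈ K_∗, so no pair of the second kind applies at q. A pair of the first kind offers θ only if q ∉ K_θ, which holds for at most k sentences θ. So the menu overflows only within B. ∎

*Proof of Theorem (13b).* We use minimax duality, in the manner of Yao (1977). The overflow set of a menu is clopen. In the Banach space of continuous real functions on X, let C be the convex hull of the indicators of overflow sets of sound menus. Let U be the open convex set {f : max f < ε}.

Suppose C ∩ U = ∅. The Hahn–Banach theorem gives a continuous linear functional L and a real c with L(f) < c ≤ L(h) for all f ∈ U and h ∈ C. Since U contains every nonpositive function, L is positive. It is nonzero, so we may scale it to have L(1) = 1. By the Riesz theorem, L is integration against a Borel probability measure. Every constant below ε lies in U, so c ≥ ε. This contradicts (19).

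Thus some member of C has maximum below ε. Perturb its finitely many coefficients to nonnegative multiples of 2⁻ⁿ with sum 1, keeping the strict inequality. Repeating menus accordingly gives sound menus Q_w, for w ∈ {0,1}ⁿ, of which fewer than ε2ⁿ overflow at any q ∈ X.

The sentence expressing (11a–c) for these menus belongs to every member of X. By compactness it follows from T, one existential sentence α, and one universal sentence β, both true in 𝒮. All hypotheses of the menus lie in I. We have a plan that fits 𝒮, and (12) completes the proof. ∎

*Proof of Corollary (16).* Fix 𝒮 ∈ MOD(T) and define X as above. Let T′ be T together with the universal sentences true in 𝒮. Since T′ has ∀∃ axioms, 𝒮 extends to a countable existentially closed model 𝒮* of T′ (Hodges, 1993, Section 8.2). This means that every embedding of 𝒮* in a model of T′ is a 1-embedding.

The theory p = Th(𝒮*) lies in X. Every q ∈ X contains Th∃(𝒮*), so by compactness 𝒮* embeds in a model of q. Hence p ≼ q.

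Step 1 of (19) requires only that T be **P**-extendable. Its sentence φ_p now belongs to every q ∈ X, so the single pair (φ_p, θ_p) is a sound menu. It never overflows, and compactness turns it into a plan that fits 𝒮 for k = 1 and ε = 0. By (11c), no menu of any plan that fits 𝒮 overflows in 𝒮. Apply (12). ∎

## 5. The need for chance

One might hope for a deterministic version of Corollary (15), perhaps with a larger bound than k. The next theorem excludes this. Write A′ for the Turing jump of A.

**(20) THEOREM:** In a suitable relational language there are recursive T and **P** such that, for every A ⊆ ℕ, the following are equivalent.

- (a) A is high, that is, ∅″ ≤_T A′.
- (b) Some A-computable scientist uniformly **P**-extends T.
- (c) For some finite k, some partial A-computable scientist **P**-extends T with at most k verdicts in each model.

**(21) COROLLARY:** This T is uniformly **P**-extendable. But there is no finite k and no coin-tossing machine that **P**-extends T for almost all r and, in each model, has at most k verdicts with probability 1.

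Since T and **P** are recursive, oracles for them do not help. High degrees play a comparable role in the inference of recursive functions (Adleman & Blum, 1991). The idea of finite evidence that exists but cannot be found effectively is familiar from Angluin (1980).

### 5.1. The theory

Let W_j be the jth r.e. set. The set {j : W_j is finite} has the degree of ∅″. If W_j is finite, its *last stage* is the last stage at which an element enters it, or 0 if it is empty. Let J_ℓ be the set of last stages of the finite W_j with j ≤ ℓ. The sets J_ℓ are finite and uniformly co-r.e.

Define two increasing sequences of finite grids:

Y_s = {j/2ˢ : j ∈ ℕ} ∩ [0, 3/4),  Z_s = {j/3ˢ : j ∈ ℕ} ∩ (1/4, 1].

No Y_s meets any Z_t. For u, v ∈ [0,1], write u ∼_ℓ v if u = v or if, for some s ∈ J_ℓ, they are neighbouring points of Y_s or of Z_s. This relation is closed, reflexive and symmetric.

One can enumerate, uniformly in ℓ, the closed rational rectangles that miss ∼_ℓ. Indeed, such a rectangle must have positive distance from the diagonal. Then only finitely many s, which can be computed, have a neighbouring pair in it, and one waits to see that none belongs to J_ℓ.

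The language has a binary symbol R and unary symbols E_ℓ and D_{i,j}, for ℓ, i, j ∈ ℕ. "Marked" is defined as in Section 2.5. The truth values of D_{i,0}x, D_{i,1}x, … are the binary digits of a number in [0,1], the *ith coordinate* of x. The theory T says:

- some element is marked;
- at most one E_ℓ is nonempty;
- if E_ℓ is nonempty and i ≤ ℓ, then the ith coordinates of any two marked elements are related by ∼_ℓ.

The third clause is expressed by forbidding each pair of digit strings whose closed dyadic rectangle misses ∼_ℓ. So the axioms are r.e., and we replace them by an equivalent recursive set using Craig's padding trick.

Let χ_{i,0}(x) be ¬(D_{i,0}x ∧ D_{i,1}x), and let χ_{i,1}(x) be D_{i,0}x ∨ D_{i,1}x. The first holds when the ith coordinate is below 3/4 and fails when it is 1. The second holds when that coordinate is above 1/4 and fails when it is 0. The set **P** consists of θ_∗ = ∀x¬E₀x and, for each ℓ and each c ∈ {0,1}^{ℓ+1}, the sentence

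θ_c = ∃zE_ℓz ∧ ∃x(x is marked ∧ ⋀_{i≤ℓ} χ_{i,c_i}(x)).

Any model can be enlarged by a new marked element b with arbitrary digits, putting Rab for all old a. Then b is the only marked element. It follows that each θ_c is interesting wherever it is true. If all the E_ℓ are empty, we may also put b in E₀, so θ_∗ is interesting. If some E_ℓ is nonempty, then θ_∗ is either false or a consequence of T and the existential facts.

*Proof that (a) implies (b).* The function ℓ ↦ max(J_ℓ ∪ {0}) is computable from ∅″. By (a) and the limit lemma it has an A-computable approximation.

The scientist announces θ_∗ until some E_ℓ is seen to be nonempty. From then on it approximates s = max(J_ℓ ∪ {0}) and follows the first variable x not yet seen to be unmarked. It announces θ_c, where c_i = 0 iff the closed interval determined by the known initial digits of the ith coordinate of x meets the closed set [0, 1/4] ∪ Y_s.

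In the limit, x names a marked element, and c_i = 0 iff its ith coordinate belongs to that set. So θ_c is true, hence interesting. Two distinct ∼_ℓ-related numbers lie both in Y_s or both in Z_s, and Z_s misses the set. Thus every marked element yields the same c. ∎

Clearly (b) implies (c).

### 5.2. The lower bound

Let Ψ and k be as in (c), and fix ℓ ≥ k. Every procedure below is uniform in ℓ.

An *array* v ∈ {0,1}^{k×ℕ} specifies the digits of coordinates 0, …, k − 1, all other digits being 0. It represents a point of [0,1]ᵏ. Call two points *adjacent* if they are ∼_ℓ-related in every coordinate.

For a finite nonempty set F of arrays, define a structure 𝒮_F. It has one R-isolated element carrying each v ∈ F. For each array with finitely many 1s, it also has infinitely many disjoint two-element R-cycles whose members carry that array. E_ℓ is the whole domain and the other E's are empty.

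If F represents pairwise adjacent points, then 𝒮_F ⊨ T. For v ∈ F, the inclusion of 𝒮_{v} in 𝒮_F is a 1-embedding. The argument is that of (9), since a formula mentions only finitely many digits.

A *box* is a product of k closed rational subintervals of [0,1], some of which may be single points.

**(22) LEMMA:** There is a map λ from [0,1]ᵏ to sentences such that:

- (a) λ takes no value on both of two opposite faces of the cube;
- (b) λ takes at most k values on any finite set of pairwise adjacent rational points;
- (c) given a box, A′ can find a sub-box, nondegenerate in the same coordinates, on which λ is constant.

*Proof.* Present 𝒮_{v} on ℕ, with atomic diagram uniformly computable from v. Using A, enumerate the triples (σₙ, aₙ, θₙ) such that Ψ(σₙ) = θₙ and aₙ assigns numbers to the variables of σₙ. Let Cₙ be the set of v for which (σₙ, aₙ) is a lock for θₙ in 𝒮_{v}. Failure to be a lock has a finite witness, so the complement of Cₙ is A-effectively open, uniformly in n. By (7b), every array lies in some Cₙ.

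Let Kₙ be the compact set of points represented by members of Cₙ. Put λ(z) = θₙ for the least n with z ∈ Kₙ. So some array v(z) representing z gives a lock for λ(z).

By (7b), λ(z) is interesting in 𝒮_{v(z)}. It is therefore some θ_c, witnessed by the only marked element. If z_i ∈ {0,1}, this forces c_i = z_i, which proves (a). For (b), let F consist of the arrays v(z) of the given points. By (7), all their λ-values are verdicts in 𝒮_F.

For (c), the Baire category theorem gives a least n such that Kₙ has nonempty interior relative to the box. The finitely many earlier sets are nowhere dense there. So some sub-box B of the required kind lies in Kₙ and misses every earlier set.

By compactness, the condition B ∩ K_j = ∅ is A-r.e. The condition B ⊆ Kₙ says that no rational point of B misses Kₙ, so it is A-co-r.e. Hence A′ can search for a suitable B and n. ∎

We now run an A′-computable construction in rounds d = 1, …, k. For each coordinate i < k it maintains a nondegenerate closed rational interval O_i^d, a *lower path* beginning at 0, and an *upper path* beginning at 1. Let H_i^d be the finite set of points on these two paths after round d. In round 0, put O_i^0 = [1/3, 2/3] and s₀ = 0, and let each path have just its initial term. Round d ≥ 1 has three steps.

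1. Shrink the intervals O_i^{d−1} to intervals O_i^d so that λ is constant on every box whose ith factor, for each i, is either O_i^d or a single point of H_i^{d−1}. This takes finitely many applications of (22c), since shrinking preserves constancy.
2. Compute b_d ≥ s_{d−1} such that every O_i^d meets both Y_{b_d} and Z_{b_d}. Search for s_d ∈ J_ℓ with s_d ≥ b_d.
3. Prolong each lower path monotonically through neighbouring points of Y_{s_d} until it ends in O_i^d. Prolong each upper path likewise through Z_{s_d}.

Only the search in step 2 can fail to halt. Successive terms of a path are ∼_ℓ-related. For d ≥ 2, every term added in round d lies in O_i^{d−1}, since both the old and the new endpoint do.

**(23) LEMMA:** The construction does not complete all k rounds.

*Proof.* Suppose it does. Let γ_i be the ith lower path followed by the reversed upper path. It runs from 0 to 1. Its successive terms are ∼_ℓ-related except at the junction of the two paths, which we call the *gap*. Both ends of the gap lie in O_i^k.

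Choose one term from each γ_i, obtaining a point z. We claim that moving one coordinate across its gap does not change λ(z). There are only k − 1 other coordinates, so there is d ∈ {1, …, k} such that none of their terms was added in round d. A term of γ_j added earlier lies in H_j^{d−1}, and one added later lies in O_j^d. The two ends of the gap being crossed lie in their own round-d interval. So both points belong to a box on which round d made λ constant. This proves the claim.

Merge the two ends of each gap into one node, and number the nodes of γ_i as 0, …, n_i. By the claim, λ induces a well-defined labelling of the integer points of the box ∏_i [0, n_i]. Each pair of consecutive nodes comes from two successive terms of one path. So the corners of any unit cell are represented by pairwise adjacent rational points, and by (22b) they carry at most k labels.

For each label, take the points of the box within sup-distance 1/2 of an integer point bearing it. These finitely many closed sets cover the box. By (22a), none meets two opposite faces. The integer points within distance 1/2 of a given point are corners of one cell, so no point lies in more than k of the sets.

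Lebesgue's covering theorem says that if finitely many closed sets cover a k-dimensional cube and none meets two opposite faces, then some point lies in k + 1 of them (Hurewicz & Wallman, 1941, Chapter IV). This is a contradiction. ∎

*Proof that (c) implies (a) in Theorem (20).* Let ℓ ≥ k vary. Let d ≥ 0 be greatest such that d rounds are completed for infinitely many ℓ. By (23), d < k. Fix ℓ₀ ≥ k such that round d + 1 is completed for no ℓ ≥ ℓ₀.

Given j, use A′ to run the constructions in parallel until d rounds are completed for some ℓ ≥ max(j, ℓ₀). Continue that construction until b_{d+1} is computed. The search that follows must fail, so b_{d+1} exceeds every member of J_ℓ. Hence W_j is finite iff nothing enters it after stage b_{d+1}, and ∅′ decides this. Thus ∅″ ≤_T A′. ∎

*Proof of Corollary (21).* Uniform extendability follows from (20) with A = ∅′.

Suppose a machine of the stated kind exists. The lower bound used the limit on verdicts only in the structures 𝒮_F whose arrays represent rational points. Over all ℓ, there are countably many of these. So the argument applies with A = r for almost every r, and almost every r is high.

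This contradicts two classical facts (see Downey & Hirschfeldt, 2010, Chapter 8). First, r′ ≡_T r ⊕ ∅′ for almost every r. Second, if B is not computable from C, then {r : B ≤_T r ⊕ C} is null. Take B = ∅″ and C = ∅′. ∎

## 6. Conclusion

Success in inquiry does not by itself bring agreement between inquirers. Some solvable problems force several verdicts, and others allow a single verdict only to uncomputable scientists. A shared coin overcomes the second obstacle, up to any positive tolerance in each model, and it never puts the truth or interest of the final hypothesis at risk.

Two questions remain. The theory in Section 5 has infinitely many axioms and symbols, and we do not know whether a finitely axiomatized theory can show the same need for chance. We also do not know how strong an oracle may be required for exact uniformity when T and **P** are recursive. Theorem (20) shows that a high oracle can be necessary.
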